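\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A_{\mathcal F}}
\newcommand{\CF}{\mathbf C_{\mathcal F}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fq}{\mathfrak q}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}

\title[Target spaces of deep ReLU flows]{Target spaces of deep ReLU flows:\\
universal approximation implies finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

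\begin{document}

\begin{abstract}
The least time in which the flows of a control family approximate a map to every
accuracy models the depth that a residual network needs. We ask for which smooth
maps this time is finite when the individual layers are far from universal. We
consider ReLU architectures with arbitrary connectivity and weight sharing on an
analytic manifold of dimension at least two. We assume that every point is seen
by a unit with a trainable bias, and that Chow's rank condition holds on pairs of
points. There are then three possibilities: the flows reach, in finite time, all
smooth diffeomorphisms isotopic to the identity, all exact volume-preserving
ones, or all Hamiltonian ones. In each case the time obeys a H\"older estimate.
It follows that universal approximation is equivalent to finite-time
approximation of all smooth targets. For ridge networks on $\R^d$, the smooth
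target space is one of five groups, which can be read off from the weights.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A deep residual network \cite{He} transforms its input by many small updates, each
chosen from a family $\F$ fixed by the architecture. In the continuous model
\cite{E,LLS}, the updates become an equation
\[
  \dot x(t)=f_t(x(t)),\qquad f_t\in\F,\qquad t\in[0,T],
\]
and the horizon $T$ stands for the depth. Universal approximation theorems say
that the resulting flow maps are dense when $T$ is unrestricted. Like the theorem
of Weierstrass, they do not say what a given target costs.

Cheng, Li, Lin and Shen \cite{CLLS} proposed to measure this cost by the least
horizon $\CF(\psi)$ that suffices to approximate $\psi$ to \emph{every} accuracy.
They called $\{\psi:\CF(\psi)<\infty\}$ the target space, and identified $\CF$
with a sub-Finsler distance whose unit ball is the closed convex hull of $\F$.
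They computed the target space of ReLU layers on an interval. Using \cite{YZ},
they also showed that fully connected ReLU layers reach smooth targets in finite
time. In these examples the closed convex hull already contains a ball of smooth
vector fields, so a smooth path to the target can be followed directly.

Most structured architectures are different. Sparse layers, coupling layers,
symplectic layers and transformer blocks span spaces of infinite codimension. The
missing directions must be produced by Lie brackets, and the usual approximation
of a bracket by commutators takes a time that diverges as the error tends to
zero. It is therefore unclear whether the target space of such an architecture
contains any classical smoothness class, even when the architecture is universal.

Earlier results are of two kinds. Density of flow maps is known for many families
\cite{LLS,RZ,CLLS2,AS,Sep}, including affine fields with one nonlinearity
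\cite{DC}, transformers \cite{CLSL}, and volume-preserving or Hamiltonian systems
\cite{AK,Jin,BT}. See \cite{MB} for interpolation by attention layers. These
results do not give a horizon independent of the accuracy. Exact reachability was
proved by Agrachev and Caponigro \cite{AC}, and by Arguill\`ere and Tr\'elat
\cite{AT}, when the controls may be multiplied by arbitrary functions of the
state. Arguill\`ere \cite{Arg} proved it on Banach manifolds when the tangent
space is spanned by brackets in which all entries but one come from a fixed finite
set. Neither hypothesis is suited to layers whose only free functions depend on
one variable.

We show that the question has a uniform answer. Consider a ReLU architecture with
trainable biases that sees every point and can steer any two points
independently. It may preserve a volume or a symplectic form, up to constant
factors. There is no other local obstruction: every smooth flow that is exact for
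the preserved structure has finite minimal time. In particular, a universal
architecture reaches every smooth target in finite time. The three cases come
from Cartan's list of primitive infinite-dimensional transformation groups
\cite{Cartan}. The hypothesis is finite-dimensional, and no quantitative
information about brackets is assumed.

\section{Problem formulation and main results}

\subsection{Notations}

Throughout, $M$ is a connected real-analytic manifold without boundary, of
dimension $d\ge2$. We embed it smoothly in a Euclidean space to define $C^j$
norms. We write $[f,g]=Dg\,f-Df\,g$, and $\Phi^*,\Phi_*$ for pullback and
pushforward. The local flow of $f$ is $\varphi_f^t$.

Time-dependent objects $u=(u_t)_{t\in[0,1]}$ are piecewise continuous in $t$ with
values in $C^\infty$, and $\|u\|_j=\sup_t\|u_t\|_{C^j}$. The flow of a
time-dependent field $X$ is $\psi_X^t$, and $\psi_X=\psi_X^1$. The maps $\psi_X$
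with $X$ compactly supported form the group $\Diff_c(M)$. We often use the
identity
\begin{equation}\label{eq:var}
  \psi_X=\psi_Y\circ\psi_{X'},\qquad X'_t=(\psi_Y^t)^*(X_t-Y_t).
\end{equation}

\subsection{Formulation and main results}

A \emph{control family} is a set $\F=-\F$ of complete vector fields that are
uniformly bounded and uniformly Lipschitz on each compact set. Let $\A(T)$ consist
of the finite compositions of flows of elements of $\F$ with total time at most
$T$, and let $\A=\bigcup_T\A(T)$. For compact $K\subset M$ put
\[
  \CF(\psi;K)=\inf\Big\{T>0:\ \inf_{\varphi\in\A(T)}\|\varphi-\psi\|_{C(K)}=0\Big\}.
\]
For $K=M$ this is the complexity of \cite{CLLS}. We call $\F$ \emph{universal} if
every $\psi\in\Diff_c(M)$ is a locally uniform limit of elements of $\A$.

\begin{definition}[Units]
A \emph{unit} $U$ consists of a finite covering $\pi:\tilde M\to M$, possibly
disconnected, an analytic function $h$ on $\tilde M$ that is nonconstant on each
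component, and an analytic vector field $g$ on $\tilde M$. For $\phi:\R\to\R$ it
defines the vector field
\[
  U(\phi)(x)=\sum_{\tilde x\in\pi^{-1}(x)}\phi(h(\tilde x))\,g(\tilde x),
\]
where tangent spaces are identified by $\pi$. The unit \emph{sees} $x$ if there is
a branch $\tilde x\in\pi^{-1}(x)$ such that $g(\tilde x)\neq0$,
$dh(\tilde x)\neq0$, and $dh(\tilde x)\neq dh(\tilde x')$ for all other
$\tilde x'\in\pi^{-1}(x)$.
\end{definition}

Here $h$ is the pre-activation, $g$ is the output direction, and the sheets of the
covering describe weight sharing. An ordinary neuron $\phi(a\cdot x)w$ with
$a,w\neq0$ sees every point of $\R^d$. Let $\sigma(y)=\max\{y,0\}$.

\begin{definition}[Network families]
A \emph{network family} is a control family of the form
\[
  \F=\pm\mathcal G\ \cup\ \big\{\pm(1+|b|)^{-1}U(\sigma(\cdot+b)):
  U\in\mathcal U,\ b\in\R\big\},
\]
where $\mathcal G$ is any set of analytic fields and $\mathcal U$ is a set of
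units such that every point is seen by one of them.
\end{definition}

The factor $(1+|b|)^{-1}$ keeps $\F$ locally bounded. Let $\mathcal X$ be the
linear span of $\mathcal G$ and of the fields $U(\phi)$ with $\phi$ a polynomial.
Let $\fa$ be the Lie algebra of analytic fields generated by $\mathcal X$. Our
hypothesis is the \emph{two-point rank condition}
\begin{equation}\label{R}\tag{R}
  \{(v(x),v(y)):v\in\fa\}=T_xM\oplus T_yM\qquad\text{whenever }x\neq y.
\end{equation}
It holds if $\A$ acts transitively on pairs of distinct points, and also if $\F$
is universal (Lemma~\ref{lem:rank}).

A \emph{volume structure} is a smooth positive density $\mu$, given locally up to
constant factors. A \emph{symplectic structure} is a symplectic form $\omega$,
given locally up to nonzero constant factors. It induces the volume structure
$|\omega^{d/2}|$. A field \emph{preserves} a structure if its Lie derivative
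multiplies the local forms by constants, and it is \emph{strict} if these
constants are zero. We say that $\F$ preserves a structure if all fields in
$\mathcal X$ do. A volume structure defines the divergence of a bivector field:
$(\Div B)^i=\sum_j\partial_jB^{ij}$ in coordinates with $\mu=|dx|$.

Each network family has exactly one of the following types. To each type we attach
a class of \emph{potentials} $u$ and an operator $P$.
\begin{itemize}
\item \textbf{Type I.} $\F$ preserves no volume structure. Potentials are vector
fields, and $Pu=u$.
\item \textbf{Type II.} $\F$ preserves a volume structure but no symplectic
structure. Potentials are bivector fields, and $Pu=\Div u$.
\item \textbf{Type III.} $\F$ preserves a symplectic structure. Potentials are
bivector fields locally of the form $u=a\,\omega^{-1}$, and $Pu=\Div u$ is the
Hamiltonian field $X_a$ of the function $a$.
\end{itemize}
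Fields of the form $Pu$ are called \emph{exact}. Locally, every strict field is
exact.

\begin{theorem}\label{thm:main}
Let $\F$ be a network family satisfying \eqref{R}. Then it preserves at most one
structure of each kind. For every compact $K\subset M$ there are
$k\in\mathbb N$ and $\gamma,C>0$ such that every time-dependent potential $u$
supported in $K$ satisfies
\begin{equation}\label{eq:main}
  \CF(\psi_{Pu};K)\le C\big(\|u\|_k^{\gamma}+\|u\|_k\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:uap}
For a network family $\F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\F$ is universal.
\item[(b)] $\CF(\psi;K)<\infty$ for every $\psi\in\Diff_c(M)$ and every compact
$K$.
\item[(c)] $\F$ satisfies \eqref{R} and preserves no volume structure.
\end{enumerate}
\end{theorem}

For ridge networks the smooth target space can be written down exactly.

\begin{theorem}\label{thm:ridge}
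On $\R^d$, let $\F$ be a network family formed by affine fields $L_ix+c_i$ and by
a nonempty set of neurons $\phi(a_j\cdot x)w_j$ with $a_j,w_j\neq0$. Suppose that
the matrices $L_i$ and $w_ja_j^\top$ have no common nontrivial invariant subspace.
Then the connected group $G_0$ generated by their one-parameter groups is $GL^+$,
$SL$, $Sp(\omega)$ or $\R_+\cdot Sp(\omega)$ for a constant symplectic form
$\omega$.

If $a_j\cdot w_j\neq0$ for some $j$, let $G$ be the group of all
orientation-preserving smooth diffeomorphisms. Otherwise let $G$ consist of those
with $D\psi(x)\in G_0$ for all $x$ and with constant determinant. For a smooth
diffeomorphism $\psi$ of $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\psi$ is a locally uniform limit of elements of $\A$.
\item[(ii)] $\CF(\psi;K)<\infty$ for every compact $K$.
\item[(iii)] $\psi\in G$.
\end{enumerate}
\end{theorem}

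The first two theorems are proved in Section~\ref{sec:general}, and the third in
Section~\ref{sec:app}.

\subsection{Implications for approximation theory}

Theorem~\ref{thm:uap} turns any density theorem for a network family into a
quantitative one. Smooth targets are reached with a single horizon, and rougher
targets obey a Jackson-type estimate. Indeed, let $\psi$ be generated by a
continuous, compactly supported field that is uniformly Lipschitz in space.
Mollifying the field at scale $\varepsilon$ changes $\psi$ by $O(\varepsilon)$ and
gives a $C^k$ norm $O(\varepsilon^{1-k})$. For a universal network family,
\eqref{eq:main} therefore yields
\[
  \inf_{\varphi\in\A(T)}\|\varphi-\psi\|_{C(K)}=O(T^{-1/(k-1)}).
\]

The kink of the activation is essential. If $M$ is compact and $\F$ is bounded in
every $C^j$, then each $\overline{\A(T)}$ is compact in $C^\infty$. By Baire's
theorem a generic smooth target then has infinite complexity, whether or not $\F$
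is universal. The exponents $k$ and $\gamma$ depend on the architecture and on
$K$, and we do not determine their optimal values.

\section{Finite-time approximation by flows: one neuron in the plane}

We first explain the mechanism in an example. Nothing in this section is used in
the proofs.

Take the affine fields on $\R^2$ together with the neuron $\sigma(x_1+b)e_1$. Every
layer is an affine field plus a function of $x_1$. Superposing biases produces the
wave $e^{i\lambda x_1}e_1$ at cost $O(\lambda^2)$ on a compact set. The linear map
$(x_1,x_2)\mapsto(x_1+\xi\cdot x/\lambda,\,x_2)$ costs only $O(|\xi|/\lambda)$, yet
conjugating by it multiplies the wave by a constant times $e^{i\xi\cdot x}$. One
bracket then removes the fast oscillation:
\[
  \big[e^{i\lambda x_1+i\xi\cdot x}e_1,\ e^{-i\lambda x_1}e_1\big]
  =-i(2\lambda+\xi_1)\,e^{i\xi\cdot x}e_1 .
\]
So a Fourier mode of small amplitude $\varepsilon$ can be produced, to leading
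order, in time $O(\lambda^2\sqrt\varepsilon+|\xi|/\lambda)$. If the successive
errors decrease fast enough, the times needed to correct them are summable.

Now use the neuron $\sigma(x_1+b)e_2$ instead. Its waves are Hamiltonian, and the
corresponding identity is the Poisson bracket
\[
  \big\{e^{i\lambda x_1+i\xi\cdot x},\ e^{-i\lambda x_1}\big\}
  =-\lambda\xi_2\,e^{i\xi\cdot x}.
\]
Summing modes now gives only the range of the differential operator
$a\mapsto X_{\partial_2a}$. For a general architecture we cannot compute this
operator. We will only know that it is nonzero, and the proof has four steps.
\begin{itemize}
\item \textbf{Step 1:} Classify the low-order jets of $\fa$.
\item \textbf{Step 2:} Produce one nonzero differential operator from two waves.
\item \textbf{Step 3:} Show that any such operator generates all exact fields.
\item \textbf{Step 4:} Turn brackets into flows by a Nash--Moser iteration.
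\end{itemize}
Several ingredients are classical. Creating slow terms from quadratic interactions
of fast waves goes back to Nash \cite{Nash}, and absorbing the errors at a fixed
frequency to K\"all\'en \cite{Kallen}. Step 3 contains a singular vector
computation of the kind introduced by Rudakov \cite{Rud}. Step 4 uses higher-order
commutator formulas, as in \cite{CW}, and smoothing, as in \cite{Ham}.

\section{Finite-time approximation by flows: the general case}\label{sec:general}

\subsection{Preliminaries on the Lie algebra of a network family}

We use two known theorems. By Nagano's theorem \cite{Nagano}, a Lie algebra of
analytic vector fields partitions the manifold into connected immersed
submanifolds, called leaves, whose tangent spaces are the values of the algebra.
The second is due to Cartan.

\begin{theorem}[\cite{Cartan,GQS}]\label{thm:cartan}
An irreducible Lie subalgebra of $\mathfrak{gl}(\R^d)$, $d\geq 2$, that contains a
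matrix of rank one is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}(\omega)$ or
$\mathfrak{csp}(\omega)=\mathfrak{sp}(\omega)\oplus\R I$.
\end{theorem}

In \cite{GQS} this is the list of irreducible complex algebras of infinite type.
The real statement follows: a rank-one matrix forces infinite type, and it commutes
with no complex structure, so the complexification is irreducible.

\begin{lemma}\label{lem:rank}
Let $\fa$ act diagonally on the manifold $M^{(2)}$ of pairs of distinct points.
Then $\A$ preserves each leaf. Condition \eqref{R} holds if $\A$ is transitive on
$M^{(2)}$, and it holds if $\F$ is universal.
\end{lemma}

\begin{proof}
By Lagrange interpolation, $U(\sigma(\cdot+b))$ agrees at any two points with an
element of $\mathcal X$. So every $f\in\F$ is tangent to the leaves. It is locally
Lipschitz, so its flow preserves them by uniqueness. If $\A$ is transitive there is
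only one leaf, and \eqref{R} follows.

Let $\F$ be universal. Choose a pair $(x,y)$ of maximal rank such that $\fa$
vanishes neither at $x$ nor at $y$. Near this pair the leaves form a regular
foliation, whose plaques are the fibres of a submersion $\Pi$. Let
$\psi\in\Diff_c(M)$ fix $x$ and $y$, and let $\varphi_n\in\A$ converge to $\psi$.
For large $n$, the map $\varphi_n\times\varphi_n$ sends a small connected piece of
the plaque through $(x,y)$ into one plaque, because a leaf contains only countably
many plaques. Hence $\Pi\circ(\psi\times\psi)$ is constant on this piece. The
tangent space of the leaf is thus invariant under all pairs
$(D\psi(x),D\psi(y))$, that is, under $GL^+\times GL^+$. Both of its projections
are nonzero, so it equals $T_xM\oplus T_yM$.

The pairs where \eqref{R} fails therefore form a proper closed subset of $M^{(2)}$.
This set is invariant under $\A$, and hence under $\Diff_c(M)$. The latter group is
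transitive on $M^{(2)}$, so the set is empty.
\end{proof}

From now on we assume \eqref{R}. For $x\in M$, let $\fa_x$ be the subalgebra of
fields vanishing at $x$, and let $\fl=\{Dv(x):v\in\fa_x\}$. Let $\fq$ be the space
of quadratic Taylor terms of the fields in $\fa_x$ with $Dv(x)=0$. It is an
$\fl$-module. For a covector $\eta$ and a vector $w$, we write $\eta^2w$ for the
quadratic field $y\mapsto\eta(y)^2w$.

\begin{proposition}\label{prop:class}
At every point of $M$ the following holds.
\begin{itemize}
\item In type I, $[\fl,\fl]=\mathfrak{sl}$ and $\fq$ contains all quadratic fields.
\item In type II, $d\ge3$, $[\fl,\fl]=\mathfrak{sl}$, and $\eta^2w\in\fq$ whenever
$\eta(w)=0$.
\item In type III, $[\fl,\fl]=\mathfrak{sp}(\omega)$, and for each $\eta\neq0$
there is $w\neq0$ with $\eta(w)=0$ and $\eta^2w\in\fq$.
\end{itemize}
The preserved structures are unique and analytic, and every $U(\phi)$ with $\phi$
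smooth is strict. If $dh(g)\neq0$ on a branch through which a unit sees some point,
then the type is I.
\end{proposition}

\begin{proof}
\emph{Homogeneity.} For $v,v'\in\fa$, any finite jet at $x$ of
$(\varphi_v^t)^*v'$ is analytic in $t$. Its derivatives at $t=0$ are the jets of
$\ad_v^nv'\in\fa$. So the local flows of $\fa$ preserve the jet spaces of $\fa$. By
\eqref{R}, these flows connect any two points. Hence it suffices to work at one
point. Moreover, an object that is uniquely determined at each point by finite jets
of $\fa$ is analytic and invariant.

Near a point seen by a unit, choose an open set on which the value of $h$ on the
distinguished branch differs from its values on the other branches. This is possible
because the differentials are distinct. Write $h,g$ for that branch. By Hermite
interpolation, every finite jet of $\phi(h)g$ at a point of this set is a jet of
$\fa$. At such a point $x$ we get
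\begin{equation}\label{eq:rankone}
  g\otimes dh\in\fl,\qquad (dh)^2g\in\fq .
\end{equation}

\emph{Irreducibility.} Suppose that $\fl$ preserves a subspace $E_x$ with
$0<\dim E_x<d$. Lift $\fa$ to the Grassmann bundle. The leaf through $E_x$ projects
locally diffeomorphically to $M$, so it defines an invariant distribution $E$ near
$x$. Both $g$ and $hg$ preserve $E$, since their $1$-jets are jets of $\fa$.
Therefore $[g,E]\subset E$, and $(Xh)g\in E$ for every section $X$ of $E$.

On some open set, either $g\in E$ or $dh|_E=0$. In the first case consider the
sections $X$ of $E$ with $[X,E]\subset E$, which include $g$. In the second case
consider the iterated brackets of sections of $E$, which annihilate $h$. On a
smaller open set, either choice gives an invariant integrable distribution of rank
strictly between $0$ and $d$. Take two points of one plaque. A field of $\fa$ that
vanishes at the first is tangent to the plaque at the second, contrary to
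\eqref{R}.

So $\fl$ is irreducible, and Theorem~\ref{thm:cartan} applies. The group with Lie
algebra $[\fl,\fl]$ is $SL$ or $Sp$. It is transitive on nonzero covectors.

\emph{Case 1: some element of $\fq$ has nonzero divergence.} Then no volume
structure is preserved, so the type is I. By \eqref{eq:rankone}, this case occurs
if $dh(g)\neq0$. Bracketing with $\fa$ shows that the first derivatives of each
$q\in\fq$ are linear fields in $\fl$. Suppose that $d\ge4$ and
$\fl\subset\mathfrak{csp}(\omega)$. Then $\mathcal L_q\omega=\ell\omega$ with
$\ell$ a linear function, and $d\ell\wedge\omega=0$ forces $\ell=0$. So every $q$
would be divergence-free. Hence $\fl\supset\mathfrak{sl}$.

The quadratic fields are the sum of two inequivalent irreducible
$\mathfrak{sl}$-modules: the divergence-free fields and the fields $\ell(y)y$. By
assumption and by \eqref{eq:rankone}, $\fq$ is contained in neither. So it contains
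both.

\emph{Case 2: all elements of $\fq$ are divergence-free.} Then $dh(g)=0$ in
\eqref{eq:rankone}. The values at $x$ of connections on the density bundle form an
affine space over $T_x^*M$. A field $v\in\fa_x$ acts on this space affinely,
through $Dv(x)$ and $d(\Div v)(x)$. By assumption, the action factors through
$\fl$. By Whitehead's lemma, the semisimple ideal $[\fl,\fl]$ has a fixed point.
This point is unique, since $[\fl,\fl]$ fixes no nonzero covector. It is therefore
fixed by $\fl$. Thus the density bundle has a unique invariant connection, and it
is analytic.

The curvature is an invariant $2$-form. If it were nonzero, it would be
nondegenerate by irreducibility. Its top power would then define an invariant flat
connection, contradicting uniqueness. So the connection is flat, and its parallel
densities $\mu$ form the unique preserved volume structure.

If $d\ge3$ and $\fl\supset\mathfrak{sl}$, no symplectic structure is preserved, and
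the type is II. Otherwise $[\fl,\fl]=\mathfrak{sp}$ fixes a unique line of
$2$-forms. Choose a local section $\omega$ of this line bundle with
$|\omega^{d/2}|=\mu$. Then $\mathcal L_v\omega$ is a constant multiple of $\omega$
for each $v\in\fa$, and it vanishes for $v\in[\fa,\fa]$. So $d\omega(x)$ is
invariant under $Sp$. This group contains $-I$, so $d\omega=0$ and the type is III.
In both cases the statement about $\fq$ follows by moving $(dh)^2g$ with $SL$ or
$Sp$.

Finally, $U(\phi)$ preserves the structure because its jets are jets of $\fa$. Its
divergence is a constant $c(\phi)$. This constant is zero if, for some $x$, the
function $\phi$ vanishes near the finite set $h(\pi^{-1}(x))$. The level sets of
$h$ have measure zero, so each real number is missed by one of these finite sets. A
partition of unity on $\R$ gives $c(\phi)=0$.
\end{proof}

In type I we regard every field as structure-preserving, strict and exact. In all
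types, $P$ commutes with structure-preserving maps. Consequently the bracket of a
structure-preserving field with an exact field is exact. The bracket of two strict
fields $X,Y$ is also exact: up to sign, its potential is $X\wedge Y$ in type II and
$\omega(X,Y)\omega^{-1}$ in type III.

\subsection{Words and bracket sums}

Fix $K$ and a connected, relatively compact open set $\Omega\supset K$. Take
$\Omega=M$ if $M$ is compact.

\emph{Size at frequency $\nu$.} For a large parameter $\nu$, we write
$f=O_\nu(\varepsilon)$ if $\|f\|_{C^j}\le C_j\varepsilon\nu^j$ for every $j$, on
each compact subset of $\Omega$. Constants may depend on the fixed data, on the
exponents in the statement, and on the constants in its hypotheses. They never
depend on $\nu$ or on the particular input. Rescaling space by $\nu$ gives two
rules, valid for $\varepsilon\nu\le1$:
\begin{itemize}
\item if $X=O_\nu(\varepsilon)$, then
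$(\psi_X^t)^{\pm1}-\Id=O_\nu(\varepsilon)$;
\item if $\Theta^{\pm1}-\Id=O_\nu(\varepsilon)$ and $S=O_\nu(1)$ is a tensor field,
then $\Theta^*S-S=O_\nu(\varepsilon\nu)$.
\end{itemize}
The local flows used below move points by $o(1)$, so they are defined on any given
compact set once $\nu$ is large.

\emph{Potentials.} If $X$ is exact on a fixed neighbourhood of a compact set, then
on a fixed smaller neighbourhood it has a potential $u$, linear in $X$, such that
\begin{equation}\label{eq:pot}
  \|u\|_{C^j}\le C_j\|X\|_{C^j}\qquad(j\ge0).
\end{equation}
The norm of $X$ is taken on the larger neighbourhood. To see this, note that
$\iota_X\mu$ or $\iota_X\omega$ is an exact form with values in a flat line bundle.
On an intermediate compact smooth domain, take its primitive of least $L^2$ norm.
By Hodge theory \cite{Schwarz}, this primitive is coclosed and is bounded in $L^2$
by the form. Interior elliptic estimates for $d+d^*$ give \eqref{eq:pot}.

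\emph{Words.} As in \cite{CLLS}, let $\|f\|_\F$ be the infimum of those $s$ for
which $f$ is a uniform limit on $\overline\Omega$ of sums $\sum c_if_i$ with
$f_i\in\F$ and $\sum|c_i|\le s$. On an interval $I=[\alpha,\beta]$,
\[
 \phi(y)=\phi(\alpha)\big(\sigma(y-\alpha+1)-\sigma(y-\alpha)\big)
 +\phi'(\alpha)\sigma(y-\alpha)+\int_I\phi''(b)\sigma(y-b)\,db .
\]
Taking $I\supset h(\pi^{-1}\overline\Omega)$, we obtain
\begin{equation}\label{eq:atomic}
  \|U(\phi)\|_\F\le C\|\phi\|_{C^2(I)} .
\end{equation}
A \emph{word} $W$ is a finite composition of local flows $\varphi_{f_i}^{t_i}$,
where each $f_i$ belongs to $\mathcal X$ or equals $U(\phi)$ with $\phi$ smooth.
Its \emph{cost} is $\sum|t_i|\,\|f_i\|_\F$. Let $K_1\subset\Omega$ be compact, and
suppose that the cost is below a small constant depending on $K_1$. Then
trajectories starting near $K_1$ stay in a compact subset of $\Omega$, and $W$ has
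a uniformly bounded Lipschitz constant near $K_1$. The Lie--Trotter formula gives
\begin{equation}\label{eq:trotter}
  \CF(W;K_1)\le\operatorname{cost}(W).
\end{equation}

To a bracket $[f_1,[\dots,[f_{l-1},f_l]]]$ we attach its commutator
$\Gamma(t_1,\dots,t_l)$. For $l=1$ this is $\varphi_{f_1}^{t_1}$. For $l>1$ it is
$\Xi^{-1}\Theta^{-1}\Xi\Theta$, where $\Theta=\varphi_{f_1}^{t_1}$ and $\Xi$ is the
commutator of $f_2,\dots,f_l$. It equals the identity when some $t_i$ is zero, and
its mixed derivative at $t=0$ is the bracket. So for every smooth function $F$,
\begin{equation}\label{eq:comm}
  F\circ\Gamma=F+t_1\cdots t_l\,\tilde F(t,\cdot),\qquad
  \tilde F(0,\cdot)=[f_1,[\dots,[f_{l-1},f_l]]]F,
\end{equation}
with $\tilde F$ smooth.

\begin{definition}
A \emph{bracket sum of class $(n,A,p)$} is a sum of $O(\nu^n)$ brackets
$[f_1,[\dots,[f_{l-1},f_l]]]$ with $2\le l\le A$, subject to the following
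conditions. Each entry $f$ is a structure-preserving field on $\Omega$ with
$f=O_{\nu^A}(\nu^A)$. Its flow $\varphi_f^t$ is a word of cost
$O(\nu^A|t|+\nu^{-p})$. The last two entries of each bracket are strict.
\end{definition}

Bracket sums are exact. The term $\nu^{-p}$ will pay for conjugations. It has to be
paid each time an entry is used, so we will need $p>n$.

\begin{definition}
Let $Q$ be the germ at $x_0\in\Omega$ of a linear differential operator from
functions to vector fields, with analytic coefficients. We call $Q$
\emph{realizable} if there are a neighbourhood $O$ of $x_0$ and a number $n$ with
the following property. For every $p$ there is $A$ such that, for every
$a=O_\nu(1)$ supported in $O$, some bracket sum $Z$ of class $(n,A,p)$ satisfies
\[
  Z-Qa=O_\nu(\nu^{-p}).
\]
\end{definition}

The realizable germs at $x_0$ form a vector space $\N$. A derivative loses only one
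power of $\nu$. Hence $\N$ is stable under composition on the right with analytic
scalar differential operators. For the same reason it is stable under
$Q\mapsto\ad_v\circ Q$ for $v\in\mathcal X$, and by the Jacobi identity for all
$v\in\fa$. Fixing $a$ and letting $\nu\to\infty$ shows that $Qa$ is always strict.

\subsection{From one unit to a differential operator}

\begin{proposition}\label{prop:wave}
At every $x_0\in\Omega$ we have $\N\neq0$.
\end{proposition}

\begin{proof}
Let $U=(\pi,h,g)$ see $x_0$ through the branch $\tilde x_0$. We lift fields and
flows to $\tilde M$ without changing notation.

\emph{Choice of coordinates.} We choose iterated brackets $v_1,\dots,v_m$ of
elements of $\mathcal X$ such that $H=(v_1h,\dots,v_mh)$ has these properties:
\begin{enumerate}
\item $H$ is an immersion at $\tilde x_0$;
\item $H(\tilde x)\neq H(\tilde x_0)$ for all other
$\tilde x\in\pi^{-1}(\overline\Omega)$;
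\item $[[v_j,g],g](\tilde x_0)\neq0$ for some $j$.
\end{enumerate}
For $v\in\fa_{x_0}$ we have $d(vh)=dh\circ Dv$ at $\tilde x_0$. By
Proposition~\ref{prop:class} these covectors span the cotangent space. This gives
(1), and it gives (2) near $\tilde x_0$. Any other $\tilde x$ is separated from
$\tilde x_0$ by some $vh$. This follows from \eqref{R} if $\pi(\tilde x)\neq x_0$,
and from $dh(\tilde x)\neq dh(\tilde x_0)$ otherwise. By compactness, finitely many
$v$ suffice. For (3), take a field of $\fa$ with leading term $\eta^2w$, where
$\eta(g(\tilde x_0))\neq0$ and $w\neq 0$.

After scaling the $v_j$, we may assume that
$H(\pi^{-1}\overline\Omega)\subset(-1,1)^m$. Choose a small neighbourhood $V$ of
$H(\tilde x_0)$ in this cube. Its preimage in $\pi^{-1}(\overline\Omega)$ lies in a
single sheet near $\tilde x_0$, which we identify with its image in $M$. There is
an analytic map $\varrho:V\to M$ with $\varrho\circ H=\Id$ on this preimage. Fix a
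real $\kappa\in C_c^\infty(V)$ and a small connected neighbourhood $O$ of $x_0$
such that $\kappa=1$ near $H(\overline O)$.

\emph{Modulated waves.} Let $v_j$ have length $l_j\le r$ and commutator $\Gamma_j$.
For an exponent $B\ge5$ to be chosen, put
\[
 \tau=\nu^{-B},\qquad\lambda=\tau^{-r},\qquad
 \Phi_\xi=\prod_{j=1}^m\Gamma_j(\tau,\dots,\tau,\tau^{r-l_j+1}\xi_j)
 \quad(|\xi|\le\nu^2).
\]
The words $\Phi_\xi^{\pm1}$ are bounded in every $C^j$ and have cost
$O(\tau\nu^2)$. By \eqref{eq:comm},
\[
 \lambda(h\circ\Phi_\xi-h)=\xi\cdot\tilde H(\tau,\tau\xi,\cdot),
 \qquad\tilde H(0,0,\cdot)=H,
\]
with $\tilde H$ smooth. Hence
\[
 \Phi_\xi^*(e^{i\lambda h}g)=e^{i\lambda h}e^{i\xi\cdot H}\,S,
\]
where $S$ is a smooth function of $(\tau,\tau\xi,\tau\xi\otimes\xi)$ and of the
point. Let $\sum_l\tau^ls_l(\cdot,\xi)$ be its Taylor series in $\tau$. Each $s_l$
is a polynomial in $\xi$ of degree at most $2l$, with analytic coefficients. The
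remainder after $J$ terms is $O((\tau\nu^4)^J)$ in every $C^j$. For $\xi=0$ we have
$S=g$.

For $F=O_\nu(1)$ on $\R^m$ supported in $\supp\kappa$, let $\hat F(\xi)$,
$\xi\in\mathbb Z^m$, be the Fourier coefficients of its $2\pi$-periodic extension.
Define
\[
 Y(F)=\sum_{|\xi|\le\nu^2}\hat F(\xi)\,\Phi_\xi^*U(e^{i\lambda\,\cdot}).
\]
We have $|\hat F(\xi)|\le C_j\min\{1,(\nu/|\xi|)^j\}$. So the modes with
$|\xi|>\nu^2$, weighted by any fixed power of $|\xi|$, sum to less than any power
of $1/\nu$. With $D=-i\nabla$, it follows that
\begin{equation}\label{eq:Y}
 Y(F)\sim e^{i\lambda h}\sum_{l\ge0}\tau^l\,(s_l(\cdot,D)F)\circ H .
\end{equation}
Here $\sim$ means that, for given $j$ and $p$, every sufficiently long partial sum
has error $O(\nu^{-p})$ in $C^j$. The factor $e^{i\lambda h}$ does not affect this,
because $\lambda$ is a fixed power of $\nu$. Each term on the right is a
differential expression in $F$, so it vanishes outside $H^{-1}(\supp F)$. This is
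why only one sheet appears in \eqref{eq:Y}.

\emph{The bracket.} On $O$, write $h'=h\circ\Phi_\xi$ and $g'=\Phi_\xi^*g$. Then
\begin{equation}\label{eq:beat}
 [e^{i\lambda h'}g',e^{-i\lambda h}g]
 =e^{i\lambda(h'-h)}\Big([g',g]-i\lambda\big((g'h)g+(gh')g'\big)\Big).
\end{equation}
As a formal series in $\tau$, this equals
$e^{i\xi\cdot H}\sum_{l\ge0}\tau^{l-r}b_l(\cdot,\xi)$. Here $b_l$ is a polynomial
in $\xi$ of degree at most $2l+1$, with analytic coefficients. The real part of the
large parenthesis in \eqref{eq:beat} is
$\tau^r\sum_j\xi_j[[v_j,g],g]+O(\tau^{r+1})$. By (3), some $b_l$ is nonzero. Let
$l$ be the first such index, and choose a polynomial $\theta$ on $\R^m$ with
$(b_l(\cdot,D)\theta)\circ H\not\equiv0$.

For $a$ supported in $O$, put $F_a=\kappa\,\theta\cdot(a\circ\varrho)$ and
$Qa=(b_l(\cdot,D)F_a)\circ H$. By the chain rule, $Q$ is a differential operator on
$O$ with analytic coefficients. Its germ is nonzero and does not depend on $B$.

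All terms of \eqref{eq:Y} for $F_a$ are supported in $\supp a$, and
$Y(\kappa)\sim e^{i\lambda h}g$ on $O$. Therefore
\[
 [Y(F_a),\overline{Y(\kappa)}]\sim
 \sum_{l'\ge l}\tau^{l'-r}(b_{l'}(\cdot,D)F_a)\circ H .
\]
The term with index $l'$ is $O_\nu(\tau^{l'-r}\nu^{2l'+1})$, so
\[
 Z:=\tau^{r-l}[Y(F_a),\overline{Y(\kappa)}]=Qa+O_\nu(\tau\nu^{2l+3}).
\]
The real and imaginary parts of $Z$ are sums of $O(\nu^{4m})$ brackets. Their
entries are polynomially bounded multiples of the strict fields
$\Phi_\xi^*U(\cos\lambda\,\cdot)$ and $\Phi_\xi^*U(\sin\lambda\,\cdot)$. The flow
of $\Phi^*f$ is $\Phi^{-1}\varphi_f^t\Phi$. By \eqref{eq:atomic}, the flows of
these fields are words of cost $O(\lambda^2|t|+\tau\nu^2)$.

Given $p$, take $B\ge p+2l+5$. We obtain bracket sums of class $(4m,A,p)$ for some
$A$. So the real and imaginary parts of $Q$ are realizable, and one of them is
nonzero.
\end{proof}

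\subsection{From one operator to all exact fields}

Use analytic coordinates centred at $x_0$. Take $\mu=|dx|$ in type II, and take
Darboux coordinates in type III. Let $\mathcal P$ be the set of operator germs
\[
 a\mapsto a\,b\ \ \text{(type I)},\qquad
 a\mapsto\Div(aB)\ \ \text{(type II)},\qquad
 a\mapsto X_{\Div(ab)}\ \ \text{(type III)},
\]
where $b$ is an analytic vector field and $B$ is an analytic bivector field.

\begin{proposition}\label{prop:module}
$\mathcal P\subset\N$.
\end{proposition}

\begin{proof}
\emph{Reduction to one point.} Let $\mathcal O$ be the ring of analytic germs at
$x_0$, and let $\delta$ be the Dirac mass there. The operator germs of order at
most $s$ form a free $\mathcal O$-module $\mathcal E_s$ of finite rank, where
$(Qf)a=Q(fa)$. The map $Q\mapsto Q\delta$ identifies its quotient by the maximal
ideal with the vector-valued distributions of order at most $s$ supported at $x_0$.
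For $v\in\fa$, the operation $\mathcal L_vQ=\ad_v\circ Q-Q\circ v$ preserves
$\mathcal E_s$, and
\[
  \mathcal L_v(Qf)=(\mathcal L_vQ)f+Q\,(vf).
\]

If a submodule is invariant under all $\mathcal L_v$, then the quotient is free.
This is the usual argument for modules with a connection. By Nakayama's lemma, the
quotient has generators $e_i$ that form a basis modulo the maximal ideal. Suppose
that $\sum e_if_i=0$ is a nontrivial relation whose coefficients have the least
possible order of vanishing. This order is positive. The values of $\fa$ span
$T_{x_0}M$, so applying a suitable $\mathcal L_v$ gives a relation of lower order,
a contradiction.

Consequently, invariant submodules $\N_1\subset\N_2$ with $\N_1\delta=\N_2\delta$
are equal, because their quotients are free of the same rank. Both
$\N\cap\mathcal E_s$ and $\mathcal P$ are invariant submodules when $s\ge2$. Taking
$\N_1=0$ and using Proposition~\ref{prop:wave}, we see that $\N\delta\neq0$. Taking
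$\N_1=\N\cap\mathcal E_s$ and $\N_2=\N_1+\mathcal P$ with $s$ large, we see that it
suffices to prove $\mathcal P\delta\subset\N\delta$.

\emph{An element of least order.} The space $\N\delta$ is stable under brackets
with $\fa$. Choose a nonzero $\zeta\in\N\delta$ of least order $s$. Its leading
part is $z(\partial)\delta$, where $z(\xi)$ is a nonzero vector of homogeneous
polynomials of degree $s$. Multiplication by $x_j$ acts on such polynomials as
$-\partial/\partial\xi_j$.

Let $v\in\fa$ have leading term $\frac12\eta^2w$. Then $[v,\zeta]$ has order less
than $s$, so it is zero. Its part of order $s-1$ gives
\begin{equation}\label{eq:sing}
 \tfrac12\,\xi(w)\,\partial_\eta^2z+\eta(w)\,\partial_\eta z
 +\eta(\partial_\eta z)\,w=0 .
\end{equation}
Proposition~\ref{prop:class} tells us which pairs $(\eta,w)$ are available.

\emph{Type I.} Take $\eta(w)=1$ and evaluate \eqref{eq:sing} at $\xi=\eta$. This
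gives
\[
  \tfrac12s(s+1)z(\eta)+s\,\eta(z(\eta))\,w=0 .
\]
If $s\ge1$, applying $\eta$ shows that $\eta(z(\eta))=0$, and then $z(\eta)=0$ for
all $\eta$. So $s=0$. Brackets with $\fa_{x_0}$ now give $e\,\delta\in\N\delta$ for
every vector $e$.

\emph{Types II and III.} Here $\eta(w)=0$. Applying $\eta$ to \eqref{eq:sing} gives
$\eta(\partial_\eta^2z)=0$. Applying $\partial_\eta$ to \eqref{eq:sing} then gives
$\partial_\eta^3z=0$. Since $\eta$ is arbitrary, $s\le2$. Moreover, $\zeta$
satisfies the differential equations of strict fields, because $Qa$ does for every
$Q\in\N$.

In type II these equations give $\xi(z(\xi))=0$. Suppose that $s=2$.
Differentiating this identity at $\eta$ gives
$\eta(\partial_\eta z(\xi))=-\xi(z(\eta))$, and \eqref{eq:sing} becomes
$\xi(w)z(\eta)=\xi(z(\eta))w$. So $z(\eta)$ is parallel to every $w\in\ker\eta$.
Since $d\ge3$, this forces $z=0$. Hence $s\le1$, and $\Div\zeta=0$ gives
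$\zeta=\Div(B\delta)$ with a nonzero constant bivector $B$. The
$\mathfrak{sl}$-module $\Lambda^2\R^d$ is irreducible, so brackets with $\fa_{x_0}$
produce every $B$.

In type III write $\iota_\zeta\omega=\alpha(\partial)\delta$. Closedness says that
$\xi\wedge\alpha(\xi)=0$, so $\alpha(\xi)$ is a polynomial multiple of $\xi$. Thus
$\zeta=X_u$ with $u=\partial_e\delta+c\,\delta$ and $(e,c)\neq0$. For
$v\in[\fa,\fa]$ we have $[v,X_u]=X_{vu}$, and $vu$ has integral zero. If $e=0$, then
$vu=c\,\partial_{v(x_0)}\delta$, and $v(x_0)$ can be any vector. If $e\neq0$, take
$v\in[\fa_{x_0},\fa_{x_0}]$. Then $vu=-\partial_{Dv(x_0)e}\delta$, and $Dv(x_0)e$
can be any vector. In both cases $\mathcal P\delta\subset\N\delta$.
\end{proof}

In the definition of realizability, $A$ grows with the accuracy $p$. The next
statement removes this dependence, which is necessary for the iteration to converge.

\begin{proposition}\label{prop:linear}
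For each compact $K'\subset\Omega$ there are integers $A\ge n\ge2$ with the
following property. For every $p$ and every exact field $X=O_\nu(1)$ on $\Omega$,
there is a bracket sum $Z$ of class $(n,A,n+1)$ such that $X-Z=O_\nu(\nu^{-p})$ on
a fixed neighbourhood of $K'$.
\end{proposition}

\begin{proof}
Cover $\Omega$ by coordinate cubes on which the finitely many operators
$a\mapsto a\partial_j$, or $a\mapsto\Div(a\,\partial_i\wedge\partial_j)$, or
$a\mapsto X_{\partial_ja}$ are realizable. We claim that, near $K'$, the field $X$
agrees with a sum $X_1=\sum_\alpha Q_\alpha a_\alpha$. Here the $Q_\alpha$ form a
fixed finite list of these operators, and $a_\alpha=O_\nu(1)$ is compactly
supported in the corresponding cube.

In types I and II the claim follows from \eqref{eq:pot} and a partition of unity.
In type III the same argument gives Hamiltonians supported in cubes. By integrating
in one variable at a time, we write each of them as $\sum_j\partial_ja_j+c\,b$.
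Here $a_j=O_\nu(1)$ has compact support, $c=O(1)$, and $b$ is a fixed bump of
integral one. The coefficient $c$ is the Calabi invariant.

It remains to treat the finitely many fixed bumps. Modulo sums of terms
$\partial_ja$, a bump can be moved along any chain of overlapping cubes. If
$\Omega$ is not compact, move it outside a neighbourhood of $K'$ and discard it.
Suppose that $\Omega$ is compact. If the structure comes from a global form
$\omega$, subtract a constant to make the total integral zero. This does not change
the Hamiltonian field, and the result is a sum of the required kind. Otherwise,
continuation along some loop multiplies $\omega$ by a constant $c'\neq1$. Moving
the bump around this loop multiplies its class by $(c'|c'|^{d/2})^{\pm1}\neq1$, so
the class is zero. This proves the claim.

Let $n\ge2$ be an integer that works for all $Q_\alpha$. Realize each
$Q_\alpha a_\alpha$ with accuracy exponent $n+1$. This fixes $A$, and gives a
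bracket sum $Z_1$ of class $(n,A,n+1)$ with $X_1-Z_1=O_\nu(\nu^{-1})$ on $\Omega$.
The field $\nu(X_1-Z_1)$ is again exact and $O_\nu(1)$. Repeat the construction $p$
times, and add the resulting sums with weights $1,\nu^{-1},\nu^{-2},\dots$. Only
the implied constants depend on $p$.
\end{proof}

\subsection{From brackets to flows}

Fix a compact set $K'\subset\Omega$. Let $n,A$ be as in
Proposition~\ref{prop:linear}, and put
\[
  \Lambda=\nu^A,\qquad\varepsilon=\Lambda^{-4A}.
\]
Fix $p$. Consider structure-preserving maps $\Theta$ with
$\Theta^{\pm1}-\Id=O_\Lambda(\Lambda^{-1})$ near $K'$. We write
$\Theta_1\equiv\Theta_2$ if, on a fixed neighbourhood of $K'$,
\[
 \Theta_1=\Theta_2\circ\psi_{X'}\quad\text{for an exact field }
 X'=O_\Lambda(\nu^{-p}).
\]
Conjugation by these maps preserves the class of fields $X'$, and such fields can be
reversed and concatenated in time. So $\equiv$ is symmetric, transitive and
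compatible with composition, provided that we use it a bounded number of times.

\begin{lemma}\label{lem:word}
If $Z$ is a bracket sum of class $(n,A,n+1)$, then
$\varphi_Z^{\varepsilon}\equiv W$ for a word $W$ of cost $O(\nu^{-1})$.
\end{lemma}

\begin{proof}
For each bracket in $Z$, of length $l$ say, take the commutator
$\Gamma(t,\dots,t,t^{A-l+1})$. Let $W(t)$ be the product of these commutators.
Regard the pullback $W(t)^*$ on functions as a formal power series in $t$. By
\eqref{eq:comm}, its logarithm is $t^AZ+O(t^{A+1})$.

Suppose that the logarithm is $t^AZ+t^qZ_q+O(t^{q+1})$ with $q>A$. Replace $W(t)$
by
\[
  W(ct/2)^{2^q}\circ W(ct)^{-1},\qquad c=(2^{q-A}-1)^{-1/A}.
\]
By the Baker--Campbell--Hausdorff formula, the new logarithm is $t^AZ+O(t^{q+1})$.
After a bounded number of replacements,
\[
  E(t):=W(t)^{-1}\circ\varphi_Z^{t^A}=\Id+O(t^{p+1}).
\]
The final $W(t)$ is a product of $O(\nu^n)$ flows of entries of $Z$. The times are
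monomials in $t$ of positive degree, with bounded coefficients. For
$t=\Lambda^{-4}$ its cost is $O(\nu^n(\Lambda t+\nu^{-n-1}))=O(\nu^{-1})$.

\emph{Estimates.} Use the variables $y=\Lambda x$ and $\theta=\Lambda^3t\in[0,1]$.
Each entry, multiplied by its time, becomes a field that is $O(\Lambda^{-1})$
together with all its derivatives in $(\theta,y)$. There are $O(\Lambda)$ of them.
So $W(t)$ is the time-one map of a time-dependent field that is bounded with all its
derivatives in $(\theta,y)$. The same holds for $\varphi_Z^{t^A}$, because
$Z=O_\Lambda(\Lambda^{2A})$ and $2A+1\le3A$.

Hence $W^{\pm1}-\Id$ and $E^{\pm1}-\Id$ are bounded with all derivatives in these
variables. By Taylor's formula, the generator of the isotopy $\theta\mapsto E$ is
$O(\theta^p)$ in every $C^j_y$. For $\theta\le\Lambda^{-1}$ it is therefore
$O_\Lambda(\nu^{-p})$ in the variable $x$.

\emph{Exactness.} Isotopies with exact generators are closed under products,
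inverses and reparametrization. So it suffices to treat one commutator. If
$\Theta(t)$ and $\Xi(t)$ have generators $X_t$ and $Y_t$, then
$\Xi^{-1}\Theta^{-1}\Xi\Theta$ has generator
\[
 (\Theta\Xi)^*\big((\Xi_*X_t-X_t)-(\Theta_*Y_t-Y_t)\big).
\]
Moreover,
\[
 \Theta(t)_*Y_t-Y_t=-\Theta(t)_*\int_0^t\Theta(s)^*[X_s,Y_t]\,ds,
\]
and similarly for the other difference. For the innermost commutator, the brackets
in these integrals are brackets of strict fields. For the other commutators they
are, by induction, brackets of a structure-preserving field with an exact field. So
all of them are exact.
\end{proof}

\begin{lemma}\label{lem:step}
Let $X=O_\nu(\varepsilon)$ be a time-dependent field with a potential supported in
a fixed compact subset of $\Omega$. Then $\psi_X\equiv W$ for a word $W$ of cost
$O(\nu^{-1})$.
\end{lemma}

\begin{proof}
Let $\bar X=\int_0^1X_t\,dt$, and write $\psi^{t\to1}$ for the flow from time $t$
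to time $1$. The isotopy $s\mapsto\varphi_{\bar X}^{-s}\circ\psi_{sX}$ has the
exact generator
\[
 X'_s=(\varphi_{\bar X}^s)^*\int_0^1\big((\psi_{sX}^{t\to1})_*X_t-X_t\big)\,dt
 =O_\nu(\nu\varepsilon^2).
\]
Thus $\psi_X=\varphi_{\bar X}^1\circ\psi_{X'}$. Each repetition of this step
squares the small quantity $\nu\varepsilon$. After a bounded number of steps,
\[
  \psi_X\equiv\varphi_{X_1}^1\circ\dots\circ\varphi_{X_J}^1
\]
with exact autonomous fields $X_i=O_\nu(\varepsilon)$.
Proposition~\ref{prop:linear} gives bracket sums $Z_i$ with
$X_i-\varepsilon Z_i=O_\nu(\varepsilon\nu^{-p})$ near $K'$. By \eqref{eq:var},
$\varphi_{X_i}^1\equiv\varphi_{Z_i}^{\varepsilon}$. Now apply Lemma~\ref{lem:word}
to each $Z_i$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Uniqueness of the structures was shown in Proposition~\ref{prop:class}. Choose a
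compact neighbourhood $K_1\subset\Omega$ of $K$ and a function
$\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K_1$. Let $K'=\supp\chi$, which
determines $A$. Put
\[
  N=8A^2+2,\qquad q=2A+1,\qquad k=qN+1 .
\]
Let $\mathcal B(R)$ be the set of time-dependent potentials supported in $K'$ with
\[
  \|u\|_0\le R^{-N},\qquad\|u\|_k\le R^k .
\]
By interpolation, its elements satisfy $\|u\|_j\le CR^j$ for $j\le k$, and
$\|Pu\|_0\le CR^{2-N}$.

We claim that for all large $R$ and all $u\in\mathcal B(R)$ there are
$u'\in\mathcal B(R^q)$ and a word $W$ of cost at most $1/R$ such that
\begin{equation}\label{eq:iter}
  \psi_{Pu}=W\circ\psi_{Pu'}\qquad\text{on }K_1 .
\end{equation}

Set $\nu=R^2$. Mollify $u$ in charts at scale $1/\nu$, using a kernel whose moments
of orders $1,\dots,k$ vanish. The result $\tilde u$ satisfies
\[
 \tilde u=O_\nu(R^{-N}),\qquad\|u-\tilde u\|_0\le CR^{-k},\qquad
 \|u-\tilde u\|_j\le CR^j\quad(j\le k).
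\]
In particular, $P\tilde u=O_\nu(R^{2-N})=O_\nu(\varepsilon)$. By \eqref{eq:var},
$\psi_{Pu}=\psi_{P\tilde u}\circ\psi_{Pu^1}$, where
$u^1_t=(\psi_{P\tilde u}^t)^*(u_t-\tilde u_t)$. The chain rule gives
\[
  \|u^1\|_0\le CR^{-k},\qquad\|u^1\|_k\le CR^{2k}.
\]
Apply Lemma~\ref{lem:step} with $p=k$, and then \eqref{eq:pot}. Near $K'$ we obtain
$\psi_{P\tilde u}=W\circ\psi_{Pu^2}$, where $W$ has cost $O(R^{-2})$ and
\[
  \|u^2\|_0\le CR^{-k},\qquad\|u^2\|_k\le CR^{2Ak}.
\]
Let $u'$ be $\chi$ times the concatenation of $u^1$ and $u^2$, run at double speed.
Since $k>qN$ and $q>2A$, we have $u'\in\mathcal B(R^q)$ for large $R$. The
trajectories of $Pu'$ that start in $K_1$ stay where $\chi=1$. This proves
\eqref{eq:iter}.

Now let $u\neq0$ be supported in $K$ with $\|u\|_k$ small, and put
$R=\|u\|_k^{-1/N}$. Then $u\in\mathcal B(R)$. Iterating the claim gives
\[
  \psi_{Pu}=W_1\circ\dots\circ W_i\circ\psi_{Pu^{(i)}}\quad\text{on }K_1,
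  \qquad u^{(i)}\in\mathcal B(R^{q^i}).
\]
The words $W_1\circ\dots\circ W_i$ have cost at most
$\sum_{j\geq 0}R^{-q^j}\le2/R$, so they are uniformly Lipschitz near $K_1$. Since
$\psi_{Pu^{(i)}}\to\Id$ uniformly, these words converge to $\psi_{Pu}$ on $K_1$. By
\eqref{eq:trotter},
\[
  \CF(\psi_{Pu};K_1)\le2\|u\|_k^{1/N}.
\]
For general $u$, divide $[0,1]$ into $O(1+\|u\|_k)$ equal intervals, so that this
estimate applies to each piece. The flow of each piece preserves $K$ and is
approximated on its neighbourhood $K_1$. So the approximations can be composed, and
\eqref{eq:main} follows with $\gamma=1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uap}]
Theorem~\ref{thm:main} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is
immediate. Assume (a). Then \eqref{R} holds by Lemma~\ref{lem:rank}. Suppose that a
volume structure $\mu$ is preserved. Let $\psi\in\Diff_c(M)$ be supported in a small
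ball $O$.

Mollify $\sigma$ in the flows that approximate $\psi$. We obtain smooth embeddings
$\varphi_n$ of $\overline O$ that converge uniformly to $\psi$ and multiply $\mu$
by constants $c_n$. For every ball $O'\subset O$, the set $\varphi_n(O')$
eventually lies in any given neighbourhood of $\psi(\overline{O'})$. By degree
theory, it eventually contains any given compact subset of $\psi(O')$. Hence
$\mu(\psi(O'))/\mu(O')=\lim c_n$ does not depend on $O'$. So every such $\psi$ has
constant Jacobian, which is false.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Ridge networks with arbitrary connectivity}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Let $\fl_0$ be the Lie algebra generated by the given matrices. The list of groups
$G_0$ is Theorem~\ref{thm:cartan}. The algebra $\fa$ contains the fields $w_j$ and
$(a_j\cdot x)w_j$. Its constant fields therefore form a nonzero $\fl_0$-invariant
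subspace, which must be $\R^d$. So $\fa$ also contains the linear fields of
$\fl_0$. Since $\fl_0(x-y)=\R^d$ for $x\neq y$, condition \eqref{R} holds.

If some $a_j\cdot w_j\neq0$, the type is I by Proposition~\ref{prop:class}.
Otherwise all fields in $\mathcal X$ have constant divergence, and their Jacobian
matrices lie in $\fl_0$. Then the type is III, with a constant form $\omega$, if
$\fl_0\subset\mathfrak{csp}(\omega)$. In the remaining case it is II, with Lebesgue
measure.

(iii)$\Rightarrow$(ii). In types II and III we may assume that $\det D\psi=1$.
Indeed, if $G_0\not\subset SL$, then some $L_i$ has nonzero trace, and we compose
$\psi$ with the flow of $L_ix+c_i$. The maps
\[
  x\mapsto t^{-1}\big(\psi(tx)-\psi(0)\big)+t\psi(0)
\]
join $D\psi(0)$ to $\psi$. The matrix $D\psi(0)$ is joined to the identity within
$GL^+$, $SL$ or $Sp$, according to the type. The generator of the resulting isotopy
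is strict, hence exact by the Poincar\'e lemma. Cut off its potential outside a ball
containing all trajectories from $K$, and apply Theorem~\ref{thm:main}.

(ii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(iii). After mollifying $\sigma$, we may take the approximants
$\varphi_n$ in $G$. By degree theory, $\psi$ preserves orientation. In types II and
III, the argument in the proof of Theorem~\ref{thm:uap} shows that $\det D\psi$ is
the constant $\lim\det D\varphi_n$. In type III, divide $\varphi_n$ and $\psi$ by
the $d$-th roots of their determinants. It remains to use the Gromov--Eliashberg
theorem \cite[Section 2.2]{HZ}: a diffeomorphism of $\R^d$ that is a locally
uniform limit of symplectomorphisms is symplectic.
\end{proof}

For example, a basis of the affine fields together with the single neuron
$\sigma(x_1+b)e_1$ reaches every orientation-preserving smooth diffeomorphism in
finite time on each compact set. Changing the output direction to $e_2$ leaves
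exactly the maps with constant positive Jacobian determinant.

\subsection{Symplectic networks}

On $\R^{2n}$ with coordinates $(q,p)$, consider the layers of \cite{Jin},
\[
  (\dot q,\dot p)=\sigma(a\cdot p+b)\,(a,0),\qquad
  (\dot q,\dot p)=\sigma(a\cdot q+b)\,(0,a).
\]
Let $a$ range over a fixed basis of $\R^n$ in which no two vectors are orthogonal.
A nonzero subspace invariant under the associated rank-one matrices contains some
$(a,0)$ or $(0,a)$, and hence all of them. So Theorem~\ref{thm:ridge} applies, with
$G_0=Sp$. On each compact set, every symplectomorphism of $\R^{2n}$ is reached in
finite time by these $2n$ neurons with frozen directions. The density theorems of
\cite{Jin,BT} use arbitrary shears and do not bound the total time.

\subsection{Transformers}

Let $M$ be the manifold of unordered configurations of $n$ distinct tokens in
$\R^e$, with $e\ge2$. A token-wise neuron
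\[
  \dot x_i=\sigma(a\cdot x_i+b)\,w,\qquad|a|=|w|=1,
\]
comes from a unit whose covering consists of configurations with one marked token.
This unit sees every point. Let $\mathcal U$ consist of all these units. Let
$\mathcal G$ be any set of softmax attention fields with bounded weights that
contains the uniform head $\dot x_i=\bar x$, where $\bar x$ is the mean token.
These fields grow at most linearly and keep tokens distinct, so they are complete.

Ridge polynomials span all polynomials, so $\mathcal X$ contains every token-wise
polynomial field. Hence the rank in \eqref{R} is full at any two configurations with
no common token. Now take any two distinct configurations $x$ and $y$. A token-wise
field can move a token of $x$ that is not in $y$, while fixing all the others. So we
can reach, within the same leaf, a pair with $\bar x\neq\bar y$. The uniform head
then translates one configuration relative to the other by $(e^t-1)(\bar x-\bar y)$.
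For small $t>0$ they have no common token. So every leaf is open, and \eqref{R}
holds. Taking $w=a$ shows that the type is I.

By Theorem~\ref{thm:main}, the transformer flow reaches every element of
$\Diff_c(M)$ in finite time on compact sets. The proof follows the given isotopy in
short steps, so the approximations lift to ordered tokens. Therefore the endpoint of
any smooth permutation-equivariant isotopy of $(\R^e)^n$ is approximated to every
accuracy with one horizon, on each compact set of inputs with distinct tokens.

\begin{thebibliography}{99}
\bibitem{AC} A.~Agrachev and M.~Caponigro, Controllability on the group of
diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009).
\bibitem{AK} A.~Agrachev and B.~Kazandjian, Approximate controllability on the
group of volume-preserving diffeomorphisms, arXiv:2601.16939.
\bibitem{AS} A.~Agrachev and A.~Sarychev, Control on the manifolds of mappings with
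a view to the deep learning, \emph{J. Dyn. Control Syst.} 28 (2022).
\bibitem{Arg} S.~Arguill\`ere, Sub-Riemannian geometry and geodesics in Banach
manifolds, \emph{J. Geom. Anal.} 30 (2020).
\bibitem{AT} S.~Arguill\`ere and E.~Tr\'elat, Sub-Riemannian structures on groups
of diffeomorphisms, \emph{J. Inst. Math. Jussieu} 16 (2017).
\bibitem{BT} P.~Berger and D.~Turaev, Generators of groups of Hamiltonian maps,
arXiv:2210.14710.
\bibitem{Cartan} \'E.~Cartan, Les groupes de transformations continus, infinis,
simples, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 26 (1909).
\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen, Deep learning and the rate of
approximation by flows, arXiv:2603.15363.
\bibitem{CLLS2} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen, Interpolation, approximation,
and controllability of deep neural networks, \emph{SIAM J. Control Optim.} 63
(2025).
\bibitem{CLSL} J.~Cheng, T.~Lin, Z.~Shen and Q.~Li, A unified framework for
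establishing the universal approximation of transformer-type architectures, 2025.
\bibitem{CW} A.~Childs and N.~Wiebe, Product formulas for exponentials of
commutators, \emph{J. Math. Phys.} 54 (2013).
\bibitem{DC} Y.~Duan and Y.~Cai, A minimal control family of dynamical systems for
universal approximation, arXiv:2312.12903.
\bibitem{E} W.~E, A proposal on machine learning via dynamical systems,
\emph{Commun. Math. Stat.} 5 (2017).
\bibitem{GQS} V.~Guillemin, D.~Quillen and S.~Sternberg, The classification of the
irreducible complex algebras of infinite type, \emph{J. Analyse Math.} 18 (1967).
\bibitem{Ham} R.~Hamilton, The inverse function theorem of Nash and Moser,
\emph{Bull. Amer. Math. Soc.} 7 (1982).
\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun, Deep residual learning for image
recognition, \emph{CVPR}, 2016.
\bibitem{HZ} H.~Hofer and E.~Zehnder, \emph{Symplectic Invariants and Hamiltonian
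Dynamics}, Birkh\"auser, 1994.
\bibitem{Jin} P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang and G.~E.~Karniadakis, SympNets:
intrinsic structure-preserving symplectic networks for identifying Hamiltonian
systems, \emph{Neural Networks} 132 (2020).
\bibitem{Kallen} A.~K\"all\'en, Isometric embedding of a smooth compact manifold
with a metric of low regularity, \emph{Ark. Mat.} 16 (1978).
\bibitem{LLS} Q.~Li, T.~Lin and Z.~Shen, Deep learning via dynamical systems: an
approximation perspective, \emph{J. Eur. Math. Soc.} 25 (2023).
\bibitem{MB} S.~Marcotte and J.~Bruna, Universal interpolation for deep residual
self-attention networks, arXiv:2610.01981.
\bibitem{Nagano} T.~Nagano, Linear differential systems with singularities and an
application to transitive Lie algebras, \emph{J. Math. Soc. Japan} 18 (1966).
\bibitem{Nash} J.~Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954).
\bibitem{Rud} A.~N.~Rudakov, Irreducible representations of infinite-dimensional
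Lie algebras of Cartan type, \emph{Math. USSR Izv.} 8 (1974).
\bibitem{RZ} D.~Ruiz-Balet and E.~Zuazua, Neural ODE control for classification,
approximation, and transport, \emph{SIAM Rev.} 65 (2023).
\bibitem{Schwarz} G.~Schwarz, \emph{Hodge Decomposition: A Method for Solving
Boundary Value Problems}, Lecture Notes in Math. 1607, Springer, 1995.
\bibitem{Sep} Universal approximation by neural flows with separation structure,
arXiv:2612.39034.
\bibitem{YZ} Y.~Yang and D.-X.~Zhou, Optimal rates of approximation by shallow
ReLU$^k$ neural networks and applications to nonparametric regression,
arXiv:2304.01561.
\end{thebibliography}

\end{document}
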